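# SLOPE at the Cost of Dense Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorted L-One Penalized Estimation (SLOPE) is regarded as more expensive than the lasso and ridge regression, because its penalty couples all the coefficients. We show that, for dense designs, the coupling costs at most logarithmic factors. For every $n\times p$ design and every nonzero weight sequence, a randomized algorithm finds an $\varepsilon$-optimal SLOPE solution in $\tilde O(np+\min\{n,p\}^\omega)$ exact real operations. Here $\omega$ is a matrix multiplication exponent, and the hidden factor is polylogarithmic in the dimensions, the magnitudes of the data and $1/\varepsilon$. The bound involves no condition number and matches the best known bound for dense least squares. The proof combines a local model of the SLOPE dual constraint, of nearly linear size, with a coordinate method that performs a long interior-point step in a nearly linear number of updates. The result is theoretical and does not exploit sparsity of the design.

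## 1 INTRODUCTION

We study the number of operations needed to fit SLOPE (Bogdan et al., 2015; Zeng and Figueiredo, 2014). Given $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, the task is
$$\min_{\beta\in\mathbb R^p}P(\beta)=\tfrac12\|y-X\beta\|^2+J(\beta),\qquad J(\beta)=\sum_{j=1}^p\lambda_j|\beta|_{(j)},\tag{1}$$
where $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$ are the sorted magnitudes, $\lambda_1\ge\dots\ge\lambda_p\ge0$ and $\lambda_1>0$.

The sorting lets SLOPE control the false discovery rate for orthogonal designs (Bogdan et al., 2015) and group correlated features (Figueiredo and Nowak, 2016). It also makes $J$ non-separable, so ordinary coordinate descent can stall. Larsson et al. (2023) identified this as a main reason why SLOPE solvers trail those for the lasso and ridge regression. Their solver alternates coordinate steps on clusters with proximal gradient steps. It is fast in benchmarks and underlies current software (Larsson et al., 2025), but their guarantee is convergence without a rate. This leaves open whether SLOPE is inherently more expensive than its separable relatives.

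For dense designs, we show that $\tilde O(np+\min\{n,p\}^\omega)$ operations suffice to solve (1) to high accuracy. This is nearly linear in the size of $X$ once $p\ge n^{1.38}$. For $p\ge n$, the best earlier bounds we know that avoid condition numbers are $\tilde O(n^2p)$ and $p^{\omega+o(1)}$. Even for the lasso, published linear programming solvers give $\tilde O(np+n^{2.5})$ on wide designs. Section 3 gives the details.

The closest work is that of Jiang, Kyng and Zöcklein (2026), who solve linear programs with $m$ variables in time $m^{\omega+o(1)}$. We take from them the plan of making long interior-point steps by coordinate mirror descent, using the $\ell_1$ stability of the central path. Their inner method makes $\tilde O(m^2)$ updates on an explicit $m\times m$ matrix, which is too costly when $m\ge p$. Ours makes $\tilde O(m)$ updates on an implicit matrix.

The inner method uses several known devices:

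- an extragradient step (Korpelevich, 1976) that is much longer than the update step (Hsieh et al., 2020);
- the hyperbolic mirror map (Ghai et al., 2020);
- sketched checks over dyadic time windows (van den Brand et al., 2020).

Our outer loop is a form of iterative refinement (Adil et al., 2019). Known sparse approximations of cardinality-based functions (Veldt et al., 2021) are global and grow with the accuracy. Our model is local, and its size depends only logarithmically on the accuracy.

**Notation.** We write $[p]=\{1,\dots,p\}$ and $(x)_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean or spectral. Scalar functions, products and quotients of vectors act entrywise. The constant $\omega>2$ is any number such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations, for instance $2.38$. Real arithmetic, elementary functions and random draws have unit cost. The notation $\tilde O$ hides powers of the logarithms of the dimensions, of the stated magnitude bounds and of the inverse accuracy.

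## 2 A COORDINATE METHOD FOR SLOPE

We work with a penalized dual of (1),
$$D(\theta)=\tfrac12\|\theta\|^2-y^\top\theta+M\,h(X^\top\theta),\qquad h(w)=\max_{k\in[p]}\Big\{\sum_j(|w_j|-\lambda_k)_+-\sum_j(\lambda_j-\lambda_k)_+\Big\},\tag{2}$$
where $M$ bounds the entries of a solution $\beta^*$. This expression for $h$ involves no sorting, but it has $p^2$ terms.

Section 2.1 replaces $h$ by a model with $\tilde O(p)$ terms. Section 2.2 gives the coordinate method, and Section 2.3 uses it to minimize the model. Section 2.4 assembles the solver. All proofs are in the supplement.

### 2.1 Local Model

**Definition 2.1.** A *formula* is a rooted binary tree whose nodes are called gates. Each leaf $g$ carries an affine function $\ell_g$, and each other gate takes the sum or the maximum of its two children. The *depth* is the number of levels. A *flow* assigns $\pi_g\ge0$ to each gate so that:

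- the root has flow 1;
- both children of a sum gate $g$ have flow $\pi_g$;
- the flows of the children of a max gate $g$ add up to $\pi_g$.

Write $\ell^\pi=\sum_{\text{leaves }g}\pi_g\ell_g$. By induction on the tree, $\ell^\pi$ is an affine minorant of the function computed at the root.

**Lemma 2.2.** *For every $w^0\in\mathbb R^p$ and $\tau\in(0,1]$, there is a formula $\hat h$ with $O(p\log(2p)\log(2+\lambda_1/\tau))$ gates and depth $O(\log(2p))$ such that, for all $w$,*
$$\hat h(w)\le h(w),\qquad h\Big(\frac{w^0+w}{2}\Big)\le\frac{h(w^0)+\hat h(w)}2+p\tau.\tag{3}$$
*The formula $\theta\mapsto\hat h(X^\top\theta)$ can be written down in $\tilde O(np)$ operations. Given a flow, the coefficients of $\ell^\pi$ as a function of $w$ can be found in $\tilde O(p)$ operations.*

By (3), moving halfway to a minimizer of the model halves the dual suboptimality, up to a term proportional to $\tau$. No information about the clusters of the solution is needed.

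### 2.2 Coordinate Updates

The inner task is a system of inequalities $G\xi\ge b$ with $\|G\|\le1$. We attach a multiplier $\sigma_i$ and a slack $s_i>0$ to each row. The vector $z=(\xi,\sigma)$ is driven by *scores* $a$, of which we keep a possibly outdated copy $\bar a$. Define
$$z=\sinh\bar a,\qquad S=\begin{pmatrix}0&-G^\top\\G&0\end{pmatrix},\qquad F=Sz-\begin{pmatrix}0\\b+(s-\sigma)_+\end{pmatrix}.$$
To *refresh* coordinate $j$ is to set $\bar a_j\leftarrow a_j$.

> **Algorithm 1: Coordinate method for $G\xi\ge b$, with parameter $\kappa$**
>
> Start from $a=\bar a=U=0$ and $s=\mathbf 1$. For $t\in[0,1]$, let $\dot a=-F$ and $\dot U=z$, and run the following Poisson clocks.
>
> 1. *Extrapolation $j$*, at rate $\rho=\kappa(1+F_j^2)$. With $\gamma=F_j/\rho$, set $a\leftarrow a+\gamma S_{:j}$ and $U_j\leftarrow U_j-\gamma$. If $z_j$ is the multiplier $\sigma_i$, also set $s_i\leftarrow s_ie^{\gamma}$.
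> 2. *Refresh $j$*, at rate $\kappa\cosh\bar a_j$.
> 3. *Slack $i$*, at rate $\rho=\kappa(s_i+|\sigma_i|)$. Set $s_i\leftarrow s_ie^{-\sigma_i/\rho}$.
>
> *Checks.* Let $a^{(k)}$ be the scores just after the $k$-th ring, with $a^{(0)}=0$. After that ring, for each $l\ge0$ such that $2^l$ divides $k$, refresh each $j$ independently with probability $1-\exp\big(-\kappa(a_j^{(k)}-a_j^{(k-2^l)})^2\big)$.
>
> Return the $\xi$-part of $U$.

The vectors $z$ and $F$ are constant between rings, so the process can be simulated exactly. The dense vectors $a$ and $F$ are stored implicitly.

**Theorem 2.3.** *Let $\|G\|=O(1)$. Suppose that $G$ is given as the sum of a matrix with $O(1)$ nonzeros per row and column and a product of two explicit factors of inner dimension $r\ge1$. Let $R$ be given, at least the number of rows plus columns of $G$, and suppose that some $\xi^*$ satisfies*
$$G\xi^*\ge b,\qquad\|\xi^*\|_1+\|G\xi^*-b\|_1\le R.$$
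*Then for $\delta\in(0,1]$, a rescaled run of Algorithm 1 uses $\tilde O(rR/\delta)$ operations and, with probability at least $1/2$, returns $\xi$ with $G\xi\ge b-\delta\mathbf 1$.*

The dependence on $R$ is linear because of the extrapolation steps. They decrease a potential of size $\tilde O(R)$ at a rate proportional to $\|F\|^2$. This decrease pays both for the sampling and for the use of outdated scores.

### 2.3 Interior-Point Updates

Minimizing a formula is a linear program with one auxiliary variable per gate. A long interior-point step for this program can be posed as a system of linear inequalities with constant tolerance. After scaling by the current iterate, the auxiliary columns have a left inverse whose $\ell_1$ operator norm is at most the depth. They therefore need no preconditioning, and only a matrix whose order is the number of original variables is inverted.

**Theorem 2.4.** *Let $\Phi$ be a formula on $\mathbb R^d$ with $N$ gates and depth $H$. Let $\Gamma$ bound the absolute values of its coefficients, let $1\le K\le\Gamma$, and let $\eta\in(0,1]$. In an expected $\tilde O(H^2(Nd+d^\omega))$ operations, one can find $\hat\theta\in[-K,K]^d$ and a flow $\pi$ such that*
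$$\ell^\pi(\theta)\ge\Phi(\hat\theta)-\eta\qquad\text{for all }\theta\in[-K,K]^d.$$

In particular, $\hat\theta$ is $\eta$-optimal on the box, and the flow certifies this.

### 2.4 Full Solver

> **Algorithm 2: SLOPE solver**
>
> Set $\theta=0$ and repeat the following for a logarithmic number of rounds.
>
> 1. Build the model $\hat h$ at $w^0=X^\top\theta$.
> 2. In (2), replace $h$ by $\hat h$ and the quadratic by a polyhedral approximation. Obtain $\hat\theta$ and a flow from Theorem 2.4.
> 3. Set $\theta\leftarrow(\theta+\hat\theta)/2$.
>
> Return the gradient $\beta$ of the affine minorant of $w\mapsto M\hat h(w)$ defined by the last flow.

When $n>p$, we apply Algorithm 2 to a sequence of problems with $\tilde O(p)$ sampled rows.

**Theorem 2.5.** *Let $\varepsilon\in(0,1/2]$, and let $\Gamma\ge2$ bound $\lambda_1$, $1/\lambda_1$ and all $|X_{ij}|$ and $|y_i|$. There is a randomized algorithm that uses*
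$$\big(np+\min\{n,p\}^\omega\big)\,\log^{O(1)}(np\Gamma/\varepsilon)$$
*operations and, with probability at least $1-\varepsilon$, returns $\beta$ with $P(\beta)\le\min P+\varepsilon$.*

The theorem makes no assumption on the rank of $X$, on uniqueness of the solution or on the spacing of the weights.

**Alternative Datafits.** For the absolute loss $\|y-X\beta\|_1$, the same proof gives $\tilde O(np+n^\omega)$ operations. The changes are listed at the end of Section A.4.

## 3 COMPARISON WITH OTHER SOLVERS

We compare worst-case guarantees and report no experiments. Table 1 covers dense designs with $p\ge n$. Its third to fifth rows come from applying general-purpose results to (1). The two linear programming rows also use a polyhedral approximation of the loss (Ben-Tal and Nemirovski, 2001).

*Table 1: Operations needed for accuracy $\varepsilon$, omitting logarithmic factors.*

| Method | Weights | Operations |
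|---|---|---|
| Hybrid solver (Larsson et al., 2023) | positive | no rate stated |
| FISTA (Beck and Teboulle, 2009) | any | $np(1+\lVert X\rVert\lVert\beta^*\rVert/\sqrt\varepsilon)$ |
| Cutting planes on the dual (Jiang, Lee, Song and Wong, 2020) | any | $n^2p$ |
| Sorting-network lift (Goemans, 2015), solved by Jiang, Kyng and Zöcklein (2026) | any | $p^{\omega+o(1)}$ |
| Tall linear programming (van den Brand et al., 2021) | lasso | $np+n^{2.5}$ |
| Theorem 2.5 | any | $np+n^\omega$ |

Solvers for tall linear programs do not give the lasso bound for SLOPE directly. The SLOPE dual has exponentially many constraints in general, and its compact lift has $\Omega(p)$ variables. The semismooth Newton method of Luo et al. (2019) has fast local convergence, but we know of no comparable operation count for it.

## 4 DISCUSSION

Up to logarithmic factors, SLOPE on a dense design can be fitted within the best known cost of least squares. Least squares is the limit of (1) as $\lambda\to0$. A polynomial improvement of Theorem 2.5 would therefore also improve high-accuracy solvers for dense least squares.

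The result has three limitations. It counts exact real operations, and we have not analyzed rounding errors. The logarithmic factors are large, so we make no claim about practical speed relative to the hybrid solver. Finally, the term $np$ does not shrink when $X$ is sparse, because the sketches are dense. Whether it can be replaced by the number of nonzeros is not settled here.

# Supplement to *SLOPE at the Cost of Dense Least Squares*

## A PROOFS

### A.1 Proof of Lemma 2.2

Since $\lambda_k\ge0$, we have $(|w_j|-\lambda_k)_+=(w_j-\lambda_k)_++(-w_j-\lambda_k)_+$. Fix one of the $2p$ signed coordinates $u=\pm w_j$, and let $u^0$ be its value at $w^0$. Put $x=u-u^0$ and $\Delta_k=\lambda_k-u^0$. Then
$$(u-\lambda_k)_+=\begin{cases}(x-|\Delta_k|)_+&\text{if }\Delta_k\ge0,\\(u-\lambda_k)+(-x-|\Delta_k|)_+&\text{if }\Delta_k<0.\end{cases}$$
Let $\hat\Delta_k$ be the smallest number $2^l\tau$, with $l\ge0$ an integer, that is at least $|\Delta_k|$. Define $\hat h$ by replacing each hinge $(\pm x-|\Delta_k|)_+$ with $(\pm x-\hat\Delta_k)_+$ and keeping all affine terms.

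As $\hat\Delta_k\ge|\Delta_k|$, we have $\hat h\le h$. As $\hat\Delta_k\le2|\Delta_k|+\tau$,
$$(\pm x/2-|\Delta_k|)_+\le\tfrac12(\pm x-\hat\Delta_k)_++\tau/2.$$
The hinges vanish at $x=0$, and the affine terms average exactly. Summing over the signed coordinates and maximizing over $k$ proves (3).

For a fixed signed coordinate, $\Delta_k$ is monotone in $k$ and ranges over an interval of length at most $\lambda_1$. Hence $[p]$ splits into $O(\log(2+\lambda_1/\tau))$ intervals on each of which the rounded hinge does not depend on $k$. Split each interval into $O(\log(2p))$ nodes of a balanced binary tree on $[p]$, and attach the hinge to those nodes.

Let $r_I$ be the sum of the at most $2p$ hinges attached to node $I$. Let $\ell_k$ collect the affine and constant terms for index $k$. Then $\hat h=V_{[p]}$, where
$$V_{\{k\}}=r_{\{k\}}+\ell_k,\qquad V_I=r_I+\max\{V_{I'},V_{I''}\}$$
and $I',I''$ are the children of $I$. Computing each $r_I$ by a balanced sum gives the stated size and depth.

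Each hinge involves one column of $X$. The gradient of $\ell_k$ is the sign vector of $w^0$ restricted to $\{j:|w_j^0|>\lambda_k\}$. These sets are nested, so sorting and cumulative sums give both operation counts. ∎

### A.2 Proof of Theorem 2.3

After dividing by a constant, we may assume $\|G\|\le1$. It suffices to reach $G\xi\ge b-O(\log R)\mathbf 1$ in $\tilde O(rR)$ operations. The theorem then follows by multiplying $b$ and $R$ by a factor $\tilde O(1/\delta)$.

Take $\kappa=C_2\log^3R\ge32$, and abort at ring $k_{\max}=\lceil C_1\kappa R\log R\rceil$. Here $C_1$ is a large constant, and $C_2$ is large given $C_1$. Put $\tilde a=a-\bar a$. Let $t_*$ be the earliest of time 1, ring $k_{\max}$, and the first time that $\|\tilde a\|_\infty\ge7/8$. A ring and its checks count as one jump.

An extrapolation changes each score by at most $1/(2\kappa)$. Thus $\|\tilde a\|_\infty\le1$ through time $t_*$, including during jumps.

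**Step 1: The potential.** Let $s^*=G\xi^*-b$, $z^*=(\xi^*,0)$, $\varphi=\cosh\bar a$ and $\mu=\min\{\sigma,s\}$. Define
$$V=\sum_j\big(\varphi_j+z_j\tilde a_j+2\varphi_j\tilde a_j^2\big)-\langle z^*,a\rangle+\sum_i(s_i-s_i^*\log s_i)+R\log(8R),$$
$$W=\sum_j\varphi_j+\sum_is_i,\qquad\mathcal E=\|F\|^2+\langle\sigma,\mu\rangle.$$
Each term of the first sum in $V$ is at least $\frac78\varphi_j$, since $|z_j|\le\varphi_j$. Also $|a_j|\le\log(2eW)$ and $\log s_i\le\log W$. Therefore
$$V\ge\tfrac78W-R\log(2eW)+R\log(8R)\ge W/2,\tag{4}$$
where we used $\log x\le x-1$ at $x=W/(4R)$. Initially $V=O(R\log R)$.

Considering the cases $\sigma_i\le s_i$ and $\sigma_i>s_i$ shows that
$$\mu_i^2\le\sigma_i\mu_i,\qquad\frac{s_i\sigma_i^2}{s_i+|\sigma_i|}\le\sigma_i\mu_i.\tag{5}$$

**Step 2: The drift of $V$.** Including jumps, the mean velocity of $a$ is $v=-F+SF$, and that of $\log s$ is $F_\sigma-\sigma$. Here $F_\sigma$ is the second block of $F$. Since $S$ is skew-symmetric with $\|S\|\le1$, we have $\|v\|^2\le2\|F\|^2$. The drift of $V$ has three parts.

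*First-order terms.* Put $\hat s=(s-\sigma)_+=s-\mu$. Then $F=S(z-z^*)-(0,\hat s-s^*)$, and skew-symmetry gives
$$\langle z-z^*,-F\rangle=\langle\sigma,\hat s-s^*\rangle,\qquad\langle z-z^*,SF\rangle=-\|F\|^2-\langle\hat s-s^*,F_\sigma\rangle.$$
Consequently, by (5),
$$\langle z-z^*,v\rangle+\langle s-s^*,F_\sigma-\sigma\rangle=-\mathcal E+\langle\mu,F_\sigma\rangle\le-\mathcal E/2.$$

*Outdated scores.* The bound $e^x\le1+x+x^2$ on $[-1,1]$ implies $\cosh a_j\le\varphi_j+z_j\tilde a_j+\varphi_j\tilde a_j^2$. Refreshing $j$ thus lowers $V$ by at least $\varphi_j\tilde a_j^2$. In particular, the checks can only lower $V$. The refresh clocks and the mean motion of the quadratic terms together contribute at most
$$\sum_j\big(4\varphi_j\tilde a_jv_j-\kappa\varphi_j^2\tilde a_j^2\big)\le4\|v\|^2/\kappa\le8\|F\|^2/\kappa.$$

*Second-order jump terms.* Each extrapolation clock has $\rho\gamma^2\le1/\kappa$, and the rows of $S$ have norm at most 1. These clocks therefore contribute at most $(2\sum_j\varphi_j+\sum_is_i)/\kappa$. By (5), the slack clocks contribute at most $\langle\sigma,\mu\rangle/\kappa$.

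Adding the three parts and using (4), the drift of $V$ is at most
$$-\mathcal E/4+2W/\kappa\le-\mathcal E/4+V/8.$$
So $e^{-t/8}V+\frac14\int_0^te^{-t'/8}\mathcal E\,dt'$, stopped at $t_*$, is a nonnegative supermartingale. It follows that
$$\mathbb E\,W(t_*)+\mathbb E\int_0^{t_*}(\mathcal E+W)\,dt=O(R\log R),\tag{6}$$
with a constant independent of $C_1$ and $C_2$.

**Step 3: The run reaches time 1.** The total clock rate is at most $\kappa(R+\mathcal E+2W)$. By (6) and Markov's inequality, ring $k_{\max}$ occurs by time $t_*$ with probability at most $0.05$.

Let $\Lambda=1+\lfloor\log_2k_{\max}\rfloor$, and consider two kinds of failure.

- A check misses a coordinate that moved by at least $1/(4\Lambda)$ over its window. For a given check and coordinate, this has probability at most $e^{-\kappa/(16\Lambda^2)}$.
- A waiting time exceeds $1/(4\|F\|_\infty)$. The total rate is at least $2\kappa\|F\|_\infty$, so this has probability at most $e^{-\kappa/2}$.

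For large $C_2$, a union bound shows that neither happens, with probability at least $0.95$.

Assume this. The rings since the last refresh of a coordinate $j$ split into at most $2\Lambda$ complete dyadic windows. None of them triggered a refresh of $j$, so $|\tilde a_j|\le1/2$ after every round of checks. It stays at most $3/4$ until the next ring. Hence $t_*=1$ with probability at least $0.9$.

By construction,
$$a(t)=-SU(t)+\Big(0,\;tb+\int_0^t\hat s\Big).$$
The second block at $t=1$ shows that the output $\xi$ satisfies $G\xi\ge b-\|a(1)\|_\infty\mathbf 1$. By (6), $\|a(1)\|_\infty\le\log(2eW(1))=O(\log R)$, except with a further probability of $0.05$.

**Step 4: The number of updates.** The scores equal $\int v$ plus a martingale whose expected squared norm at $t_*$ is at most $R/\kappa$. The windows of a fixed level $l$ are disjoint, last at most one time unit, and have stopping times as endpoints. Let $\Delta$ denote the change of $a$ over a window. Cauchy–Schwarz and orthogonality of martingale increments give
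$$\mathbb E\sum_{\text{windows of level }l}\|\Delta\|^2\le2\,\mathbb E\int_0^{t_*}\|v\|^2dt+2R/\kappa=O(R\log R).\tag{7}$$
The expected number of rings and refreshes up to $t_*$ is therefore $\tilde O(R)$.

**Step 5: The cost of an update.** Write $S=S_0+L_1L_2^\top$, where $S_0$ is sparse and the factors have $O(r)$ columns. We maintain
$$F=L_1y_1+q_1,\qquad a(t)=L_1y_2(t)+q_2+tq_3.$$
A ring or refresh changes $y_1,y_2$ at cost $O(r)$, and changes $O(1)$ entries of $q_1,q_2,q_3$. An entry of $F$ or $a$ can be read in $O(r)$ operations. Each entry of $U$ is piecewise linear in time and is updated only when it jumps or its slope changes.

For each level $l$, we also keep the representation of $a$ at the start of the current window. It is brought up to date by replaying the changes when the window ends.

Rates that are known explicitly are sampled from a binary tree of partial sums. It remains to generate Poisson events with intensities $\kappa f_j^2$, where $f$ is $F$ or a window increment $\Delta$.

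Draw a normalized Gaussian matrix $\Pi$ with polylogarithmically many rows. For each dyadic range $I$ of coordinates, store $\Pi_{:I}(L_1)_{I:}$, and store $\Pi_{:I}q_I$ for each stored vector $q$. We can then compute $\|\Pi_{:I}f_I\|^2$ in $\tilde O(r)$ operations.

Suppose these values approximate $\|f_I\|^2$ within a factor $1\pm1/(4\log_2R)$. Descend the tree of ranges, choosing each child in proportion to its estimate. This reaches $j$ with a computable probability that is $\Omega(f_j^2/\|f\|^2)$. Propose indices in this way with total intensity $C\kappa\|\Pi f\|^2$, for a large constant $C$, and thin them using the exact value of $f_j$. The accepted events have exactly the required intensities.

The simulation can thus be coupled with the ideal process until the first inaccurate estimate. The ideal process is independent of $\Pi$ and meets $O(k_{\max})$ vectors $f$. By the Johnson–Lindenstrauss tail bound and a union bound, all estimates are accurate with probability at least $0.95$.

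By (6) and (7), the expected cost up to $t_*$ or the first inaccurate estimate is $\tilde O(rR)$. Aborting at twenty times this bound leaves a success probability above $1/2$. ∎

### A.3 Proof of Theorem 2.4

**Step 1: The linear program.** Introduce a variable $t_g$ for each gate, and minimize $t_{\rm root}$. A gate $g$, with children $g',g''$ if it has any, *owns* the following rows:

- for a leaf, $t_g-\ell_g(\theta)\ge0$;
- for a sum gate, $t_g-t_{g'}-t_{g''}\ge0$;
- for a max gate, $t_g-t_{g'}\ge0$ and $t_g-t_{g''}\ge0$.

Add the box rows $K\pm\theta_i\ge0$. Write the slacks as $s=c+Et+A\theta\in\mathbb R^m$, where $m\le2N+2d$. Each non-root variable $t_g$ has coefficient $-1$ in exactly one row, its *parent row*.

A vector $x\ge0$ is dual feasible if $A^\top x=0$ and $E^\top x$ is the indicator of the root. Let $\pi_g$ be the sum of $x_i$ over the rows owned by $g$. The second condition says that $\pi_{\rm root}=1$ and that every other $\pi_g$ equals the entry of $x$ at the parent row of $g$. So $\pi$ is a flow.

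For a feasible pair, $x^\top s=x^\top c+t_{\rm root}$ and $t_{\rm root}\ge\Phi(\theta)$. For every $\theta'$ in the box, $x^\top c=x^\top(c+A\theta')\ge-\ell^\pi(\theta')$. Thus
$$\ell^\pi(\theta')\ge\Phi(\theta)-x^\top s,$$
and it suffices to reach $x^\top s\le\eta$. We maintain a strictly feasible pair with
$$x_is_i\ge\nu\ \text{ for all }i,\qquad x^\top s\le10m\nu.\tag{8}$$
Each phase will multiply $\nu$ by $2/3$.

**Step 2: Initialization.** Let $n_g$ count the rows owned by gates in the subtree of $g$. For a row $i$ owned by $g$, let $n_i$ be one plus the sum of $n_{g'}$ over the gates $g'$ with parent row $i$. From the root down, set
$$x_i=\pi_gn_i/n_g,\qquad t_g=\nu_0n_g/\pi_g,\qquad\theta=0,$$
where $\nu_0=2N\Gamma^2$. Then $x_i(Et)_i=\nu_0n_i-\nu_0(n_i-1)=\nu_0$, while $|x_ic_i|\le\Gamma$.

Give the box rows $K\pm\theta_i\ge0$ the multipliers $\nu_0/K\pm\frac12\partial_i\ell^\pi$. This makes $A^\top x=0$. Since $|\partial_i\ell^\pi|\le N\Gamma$, all products $x_is_i$ lie in $[\nu_0/2,3\nu_0/2]$. So (8) holds with $\nu=\nu_0/2$, and $O(\log(m\Gamma/\eta))$ phases suffice.

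**Step 3: Scaling.** Fix a phase. Let $v^0=xs/\nu$, so that $v^0\ge\mathbf 1$ and $\|v^0\|_1\le10m$. Let
$$\hat E=\operatorname{diag}(x)\,E\,\operatorname{diag}(\pi)^{-1}.$$
Column $g$ has positive entries summing to 1 on the rows owned by $g$, and the entry $-1$ on its parent row if it has one. So $\hat E$ has $O(1)$ nonzeros per row and column, and $\|\hat E\|=O(1)$.

Let $(Tq)_g$ be the sum of $q_i$ over the rows owned by gates in the subtree of $g$. The description of the columns gives $T\hat E=I$. Each row is counted in at most $H$ subtrees. With $Q=I-\hat ET$, we obtain
$$Q\hat E=0,\qquad Q^2=Q,\qquad\|T\|_{1\to1}\le H,\qquad\|Q\|_{1\to1}\le3H.\tag{9}$$
Compute $\hat A=Q\operatorname{diag}(x)A$ in $O(md)$ operations. It has full column rank because of the box rows. Let $\mathcal V$ be the range of $[\hat E\ \hat A]$, which is also the range of $\operatorname{diag}(x)[E\ A]$.

The pair $(xu,\nu v/x)$ satisfies the linear feasibility conditions exactly when
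$$u-\mathbf 1\in\mathcal V^\perp,\qquad v-v^0\in\mathcal V.\tag{10}$$
Under (10), orthogonality shows that $u^\top v$ equals the affine function
$$\operatorname{gap}(u,v)=u^\top v^0+\mathbf 1^\top v-\mathbf 1^\top v^0.$$
A linear program with a strictly feasible primal-dual pair has a central point for each $\nu>0$ (Wright, 1997, Chapter 2). That is, there are $u^*,v^*>0$ satisfying (10) with $u^*v^*=\mathbf 1$. Hence
$$u^*+v^*\ge2\cdot\mathbf 1,\qquad\operatorname{gap}(u^*,v^*)=m,\qquad\|u^*\|_1+\|v^*\|_1\le11m.\tag{11}$$

**Step 4: Preconditioning.** We use the following row-sampling result (Cohen and Peng, 2015, for $\ell_1$; Cohen et al., 2015, for $\ell_2$).

> In $\tilde O(md+d^\omega)$ operations one can compute, with high probability, numbers $\tau_i\in(0,1]$ of sum $O(d)$ that bound the leverage score and the $\ell_1$ Lewis weight of each row of $\hat A$. For any such bounds, draw $\kappa_0\sum_i\tau_i$ rows independently with probabilities proportional to $\tau_i$, where $\kappa_0$ is a sufficiently large multiple of $\log m$. Then with probability at least $0.9$, for $q\in\{1,2\}$ and all $\theta$, the sum of $|\hat A_{i:}\theta|^q/\tau_i$ over the draws is within a factor 2 of $\kappa_0\|\hat A\theta\|_q^q$.

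Round each $\tau_i$ up to the reciprocal of an integer. Let $C$ contain $1/\tau_i$ copies of row $i$ for each draw of $i$. Its number of rows $m_C$ has mean $\kappa_0m$. So with constant probability, $m_C=\tilde O(m)$ and
$$\|C\theta\|_1\le2\kappa_0\|\hat A\theta\|_1,\qquad\|C\theta\|\ge\|\hat A\theta\|\qquad\text{for all }\theta.\tag{12}$$
The matrix $C$ has only $\tilde O(d)$ distinct rows. Therefore $C^+=(C^\top C)^{-1}C^\top$ can be computed in $\tilde O(md+d^\omega)$ operations. Keep $B=\hat AC^+$ in factored form. It satisfies $BC=\hat A$ and, by (12), $\|B\|\le1$.

**Step 5: The inner system.** In the unknowns $(u,t',\sigma)$, with the abbreviation $v=v^0+\hat Et'+B\sigma$, consider
$$u\ge0,\quad v\ge0,\quad u+v\ge2\cdot\mathbf 1,\quad\frac{\operatorname{gap}(u,v)}m\le1,\quad\hat E^\top(u-\mathbf 1)=0,\quad B^\top(u-\mathbf 1)=0.\tag{13}$$
Write each equation as two inequalities. The resulting matrix has norm $O(1)$. It is sparse plus rank $O(d)$ in the sense of Theorem 2.3, with the gap row placed in the low-rank part.

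Let $q=v^*-v^0\in\mathcal V$. By (9), $Qq=\hat A\theta'$ for some $\theta'$, and $q=\hat ETq+\hat A\theta'$. Thus $(u^*,Tq,C\theta')$ solves (13). By (9), (11) and (12), this solution and its slacks have $\ell_1$ norm $\tilde O(Hm)$.

Theorem 2.3 therefore solves (13) to tolerance $\delta=1/(2300H\kappa_0)$ in $\tilde O(H^2md)$ operations. The resulting $v$ satisfies its condition in (10) exactly, but $u$ must be corrected.

**Step 6: Exact feasibility.** Suppose $\|B^\top w\|_\infty\le\rho$ for some vector $w$. By (12),
$$|w^\top\hat A\theta|=|(B^\top w)^\top C\theta|\le2\kappa_0\rho\|\hat A\theta\|_1\qquad\text{for all }\theta.$$
By the Hahn–Banach theorem, some $\zeta$ with $\|\zeta\|_\infty\le2\kappa_0\rho$ has $\hat A^\top\zeta=\hat A^\top w$, and hence $B^\top\zeta=B^\top w$.

Apply Theorem 2.3, with tolerance $1/2$ and $R=\tilde O(m)$, to this last equation and the bounds on $\zeta$, in the unknown $\zeta/\rho$. It returns $\zeta$ with
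$$\|\zeta\|_\infty\le3\kappa_0\rho,\qquad\|B^\top(w-\zeta)\|_\infty\le\rho/2.$$

Start from $w=u-\mathbf 1$ and $\rho=\delta$. Repeat with $w\leftarrow w-\zeta$ and $\rho\leftarrow\rho/2$ until $\rho\le\delta/m_C$. At that point $\hat A^\top w=C^\top(B^\top w)$ is an explicit combination of rows of $\hat A$, with coefficients of magnitude at most $\delta$. Adding this combination to the earlier corrections gives $\bar\zeta$ with
$$\hat A^\top\bar\zeta=\hat A^\top(u-\mathbf 1),\qquad\|\bar\zeta\|_\infty\le7\kappa_0\delta.$$

Set $u'=\mathbf 1+Q^\top(u-\mathbf 1-\bar\zeta)$. Since $Q\hat E=0$ and $Q\hat A=\hat A$, we have $u'-\mathbf 1\in\mathcal V^\perp$. By (9),
$$\|u'-u\|_\infty=\|T^\top\hat E^\top(u-\mathbf 1)+Q^\top\bar\zeta\|_\infty\le22H\kappa_0\delta.$$

**Step 7: The new iterate.** The pair $(u',v)$ satisfies (10). By the choice of $\delta$,
$$u'_i\ge-0.01,\qquad v_i\ge-0.01,\qquad u'_i+v_i\ge1.99,\qquad\operatorname{gap}(u',v)\le1.2m.$$
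Let $u^+=(\mathbf 1+u')/2$ and $v^+=(v^0+v)/2$. Both are positive, they satisfy (10), and
$$u_i^+v_i^+\ge\tfrac14(1+u_i')(1+v_i)\ge\tfrac14\cdot0.99\cdot3>\tfrac23,\qquad\operatorname{gap}(u^+,v^+)\le5.6m<\tfrac23\cdot10m.$$
So $(xu^+,\nu v^+/x)$ satisfies (8) with parameter $2\nu/3$. The corresponding change of $\theta$ is $\frac\nu2C^+\sigma$, and $t$ is then determined by the slacks.

The output of each call to Theorem 2.3, and of the whole phase, can be verified in $\tilde O(md)$ operations. Allow $O(\log m)$ attempts per call. A phase then succeeds with constant probability within $\tilde O(H^2md+d^\omega)$ operations, and it is restarted otherwise. ∎

### A.4 Proof of Theorem 2.5

We first prove the bound $\tilde O(np+n^\omega)$. Let $P^*=\min P$ and $M=nΓ^3$. Since $\lambda_1\|\beta^*\|_\infty\le P(0)$, we have $\|\beta^*\|_\infty\le M$.

**Step 1: The dual.** The definition of $h$ gives three facts.

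- We have $h\ge0$ and $h(0)=0$.
- We have $h(w)=0$ whenever $|w|$ is a permutation of $\lambda$.
- For every $k$, $h(w)\ge\sum_{j\le k}(|w|_{(j)}-\lambda_j)$.

By rearrangement and summation by parts, $w^\top\beta^*-J(\beta^*)\le Mh(w)$. Hence
$$D(\theta)\ge\tfrac12\|\theta\|^2-(y-X\beta^*)^\top\theta-J(\beta^*)\ge-P^*.\tag{14}$$
Let $\theta^*$ minimize $D$, with value $D^*$. From $D^*\le D(0)=0$ we get $\|\theta^*\|\le2\|y\|$. Set $K=2\|y\|+1$, $\eta=\varepsilon/20$ and $\tau=\eta/(Mp)$.

**Step 2: The quadratic.** We use a folding construction in the style of Ben-Tal and Nemirovski (2001). For $t_0\in[-K,K]$ and auxiliary variables $\chi_0,\dots,\chi_{L-1}$, put $K_l=2^{-l}K$ and $t_{l+1}=\chi_l-K_l/2$. Define
$$q(t_0,\chi)=\sum_{l<L}\Big(K_l\max\{\chi_l,\;2t_l-\chi_l,\;-2t_l-\chi_l\}-K_l^2/4\Big).$$
The maximum equals $|t_l|+\big|\chi_l-|t_l|\big|$.

By backward induction, the minimum of the sum of the terms from $l$ onward is $2K_l$-Lipschitz in $t_l$ and is attained at $\chi_l=|t_l|$. At this minimizer, $|t_l|\le K_l$ and term $l$ equals $t_l^2-t_{l+1}^2$. Therefore
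$$t_0^2-4^{-L}K^2\le\min_\chi q(t_0,\chi)\le t_0^2,$$
and the minimum is attained in $[-K,K]^L$. Choose $L=O(\log(nK/\eta))$ so that $n4^{-L}K^2\le\eta$.

**Step 3: One round.** Let $\theta^0\in[-K,K]^n$ be the current point. Let $\hat D$ be $D$ with $h$ replaced by its model at $X^\top\theta^0$. Apply Theorem 2.4 to
$$\Phi(\theta,\chi)=\tfrac12\sum_{i=1}^nq(\theta_i,\chi^{(i)})-y^\top\theta+M\hat h(X^\top\theta).$$
This formula has $\tilde O(n+p)$ gates, $\tilde O(n)$ variables and depth $\tilde O(1)$. Its coefficients are bounded by a polynomial in $np\Gamma$. The call therefore takes an expected $\tilde O(np+n^\omega)$ operations. The returned point has $\Ph$-value at least $\hat D(\hat\theta)-\eta$.

The returned flow gives flow 1 to each summand of $\Phi$. On the last summand it defines $\beta$ and $\alpha$ such that
$$w^\top\beta-\alpha\le M\hat h(w)\le Mh(w)\qquad\text{for all }w\in\mathbb R^p.$$
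Choosing $w$ to be a signed permutation of $\lambda$ with $w^\top\beta=J(\beta)$ gives $J(\beta)\le\alpha$. Define
$$\Psi(\theta)=\tfrac12\|\theta\|^2-(y-X\beta)^\top\theta-\alpha,$$
so that $\Psi\le D$. Evaluating the certificate of Theorem 2.4 at the minimizing $\chi$ yields
$$\Psi(\theta)\ge\hat D(\hat\theta)-2\eta\qquad\text{for all }\theta\in[-K,K]^n.\tag{15}$$
Taking $\theta=\theta^*$ shows that $\hat D(\hat\theta)\le D^*+2\eta$. By (3), the midpoint $\theta^+$ of $\theta^0$ and $\hat\theta$ satisfies
$$D^*\le D(\theta^+)\le\tfrac12D(\theta^0)+\tfrac12\hat D(\hat\theta)+\eta.\tag{16}$$
Thus $D(\theta^+)-D^*\le\frac12(D(\theta^0)-D^*)+2\eta$.

**Step 4: The output.** By (14), the initial dual error is at most $\|y\|^2/2$. After $O(\log(n\Gamma/\eta))$ rounds it is at most $5\eta$. In the next round, (16) gives $\hat D(\hat\theta)\ge D^*-7\eta$. By (15), on the box we then have
$$\Psi\ge D^*-9\eta\ge\Psi(\theta^*)-9\eta.$$

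The box contains the unit ball around $\theta^*$. If the global minimizer $y-X\beta$ of $\Psi$ were outside that ball, a unit step from $\theta^*$ toward it would lower $\Psi$ by at least $1/2>9\eta$. So it lies in the box. Using (14),
$$P(\beta)\le\tfrac12\|y-X\beta\|^2+\alpha=-\min\Psi\le-D^*+9\eta\le P^*+\varepsilon.$$

**Step 5: The case $n>p$.** Append the rows $\sqrt{\varepsilon/(pM^2)}\,I$ to $X$, with zero responses. This never decreases the objective and raises its minimum by at most $\varepsilon/2$. So we may assume that $X$ has full column rank and aim for accuracy $\varepsilon/2$.

Leverage score sampling, as in Section A.3, takes $\tilde O(np+p^\omega)$ operations. With constant probability, it gives $\tilde X$ with $\tilde O(p)$ rows and
$$X^\top X\preceq\tilde X^\top\tilde X\preceq4X^\top X.$$
Let $f$ denote the squared loss. Starting from $\beta=0$, repeatedly minimize
$$\beta'\mapsto f(\beta)+\nabla f(\beta)^\top(\beta'-\beta)+\tfrac12\|\tilde X(\beta'-\beta)\|^2+J(\beta')$$
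to accuracy $\varepsilon/16$. This function majorizes $P$. At $\beta'=\frac34\beta+\frac14\beta^*$ it is at most $\frac34P(\beta)+\frac14P^*$. Hence $O(\log(n\Gamma/\varepsilon))$ steps suffice.

Each step is an instance of (1) with design $\tilde X$ and response
$$\tilde X\beta+\tilde X(\tilde X^\top\tilde X)^{-1}X^\top(y-X\beta).$$
This response has norm at most $2\|X\beta\|+\|y-X\beta\|=O(1+\|y\|)$, because $P(\beta)\le P(0)+1$ throughout. Steps 1–4 solve the instance in an expected $\tilde O(p^\omega)$ operations.

In both cases, stopping at a constant multiple of the expected cost leaves a constant success probability. Running $O(\log(1/\varepsilon))$ independent copies and keeping the output with the smallest objective proves the theorem. ∎

**The absolute loss.** Drop the quadratic from $D$, $\Phi$ and $\Psi$, take $K=1$, and minimize $D$ over $[-1,1]^n$. The inequality $D\ge-P^*$ holds on this box, and Step 3 is unchanged. The minimum of $\Psi$ over the box is $-\|y-X\beta\|_1-\alpha$, which gives the conclusion of Step 4.
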